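# The final size of a best-response epidemic on thick networks of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the epidemic game of Karmakar, Podder, Roy and Sadhukhan, in which randomly chosen agents adjust their social activity by best response and an agent is infected when activity times exposure exceeds immunity. We determine its final size in large heterogeneous populations. We assume that each contact carries a share $o(1/\log n)$ of an agent's interactions. We also assume that the network is *thick*: influence is bounded, and every set containing a positive fraction of the agents has a cohesive subset. Complete graphs qualify, as do Erdős–Rényi graphs, near-optimal expanders and long-range lattices of degree $\gg\log n$.

Let a fraction $\rho>0$ of the agents be infected at random, let immunities be i.i.d. with distribution function $F$, and let initial actions be i.i.d. with positive mean. Then the final infected fraction converges to the least solution of $z=\rho+(1-\rho)F(z)$, provided this solution is not a tangency. Up to $o(n)$ agents, the infected set is the one that arises when nobody distances at all. The continuum version of the game can predict a strictly smaller epidemic. We also obtain bounds for arbitrary immunity profiles, and a result for a single initial case on the complete graph.

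*Keywords:* epidemic game; best response; final size; threshold cascade; cohesive sets.

## 1. Introduction

### 1.1. Overview of the paper

Karmakar, Podder, Roy and Sadhukhan [6] proposed a model of an epidemic among rational agents. Agent $i$ has an immunity $\tau_i$ and an action $a_i\in[0,1]$, which ranges from isolation to normal life. Their exposure $r_i$ is the share of the activity around them that comes from infected agents, and they become infected when $a_ir_i>\tau_i$. In each epoch one random agent plays a best response. For a healthy agent this is the largest action that is safe at that moment.

The stated purpose of [6] is to predict the proportion of the population that is eventually infected, and how agents behave in the long run. Exact limiting laws are found there for the complete graph with one initial case, a common immunity and a common initial action. In those laws, agents who restrict their activity can stay healthy forever. Heterogeneous immunities and initial actions are left open in [6, §5].

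We answer both questions for large heterogeneous populations on thick networks of large degree. Suppose that a positive fraction of the agents is infected at random, and that immunities and initial actions are independently sampled, the latter with positive mean. Then, under a non-tangency condition, *best-response distancing changes the fate of only $o(n)$ agents*, and the average action tends to $1$ (Theorem 3.4). The final size depends neither on the network nor on how strict the initial restrictions are.

This is not a law of large numbers for the mean dynamics. In §4.1 we give a population in which the continuum equations keep a quarter of the agents healthy, while the $n$-agent process infects all but $o(n)$ of them.

The cause is a chain reaction that the continuum equations cannot see.

1. A healthy agent who chooses an action below $1$ is exactly at their threshold.
2. If an infected contact resumes full activity immediately afterwards, the agent is infected.
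3. The new case will later resume full activity too, and can infect others in the same way.

The window in the second step shrinks to zero as the degree grows, but the number of opportunities grows at the same rate. We show that inside a cohesive group of distancing agents the reaction eventually sustains itself. Each agent can fuel it only once, so the group cannot survive. This statement, Theorem 3.1, needs large degrees and a widespread initial infection. It does not need thickness, symmetric weights, or any assumption on the immunities.

### 1.2. A brief review of pertinent literature

The closest work is [6], whose published version also concerns a homogeneous population. We know of no earlier final-size result for this game with heterogeneous immunities or on other networks.

With every action frozen at $1$, the game reduces to the threshold cascade of Granovetter [5], and our final-size equation is his. Morris [9] studied such cascades on networks and introduced the cohesive sets that we use. Cascades on random graphs were analysed by Watts [14], Lelarge [7], and Rossi, Como and Fagnani [12], and on graphons by Erol, Parise and Teytelboym [4]. Agents in these models cannot protect themselves. Our contribution is to show that the strategic process reaches the same outcome.

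Distancing games built on SIR dynamics include those of Reluga [11] and, on random graphs, Amini and Minca [2]. Distancing does change the final size there. Leung, Ball, Sirl and Britton [8] showed that preventive rewiring of contacts can even enlarge it. Aghaeeyan and Ramazi [1] proved that binary best-response dynamics in large populations are governed by their mean dynamics. Nutz, San Martin and Tan [10] exhibited mean field equilibria that are not limits of finite-player equilibria, in a game with multiple equilibria. In our game, by contrast, best responses are unique.

Two of our tools have classical origins. Lemma B.2 uses a contraction of relative increments, in the spirit of Yates's analysis of power control [15]. The maximal inequality in Appendix C is a weak form of Takács's ballot theorem [13]. The picture of a system that drives itself to the edge of an avalanche recalls self-organized criticality [3].

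### 1.3. Organization of the paper

The model and two preliminary lemmas are in §2, and the main results are in §3. In §4 we compare the game with its continuum version and test the assumptions on examples. Open questions are collected in §5. The proofs are in Appendices A–D.

## 2. Formal description of the model

Let $N=\{1,\dots,n\}$. The interaction weights $g_{ij}\in[0,1]$ satisfy $g_{ii}=0$ and have positive row sums. They need not be symmetric. Put
$$p_{ij}=\frac{g_{ij}}{\sum_k g_{ik}},\qquad P(i,A)=\sum_{j\in A}p_{ij},\qquad \delta=\max_{i,j}p_{ij}.$$
Agent $i$ has immunity $\tau_i\in(0,1)$. A *state* consists of an infected set $I\subseteq N$ and an action profile $a\in[0,1]^N$. Agents outside $I$ are *healthy*. Define
$$X_i=\sum_{j\in I}p_{ij}a_j,\qquad Y_i=\sum_{j\notin I}p_{ij}a_j,\qquad r_i=\frac{X_i}{X_i+Y_i},$$
with $r_i=0$ if the denominator vanishes. Since $X_i+Y_i\le1$, we have $r_i\ge X_i$.

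The utility of $i$ is $f(a_i)+\mathbf 1\{i\notin I,\ a_ir_i\le\tau_i\}$, where $f:[0,1]\to[0,1]$ is strictly increasing. By [6, Lemma 2.1], the unique best response is $1$ if $i\in I$ or $r_i=0$, and $\min\{1,\tau_i/r_i\}$ otherwise.

In each *epoch* a uniformly chosen agent switches to their best response, which produces an *intermediate state*. Every healthy $j$ with $a_jr_j>\tau_j$ in that state then becomes infected, permanently.

We give each agent an independent Poisson clock of rate $1$ and run one epoch at each ring. This leaves the law of the sequence of states unchanged. Write $I(t)$ and $a_i(t)$ for the right-continuous processes, and $\mathcal F_t$ for the history up to time $t$. The limits $I(\infty)$ and $a_i(\infty)$ exist by [6, Lemma 2.6].

**Observation 2.1.** The following facts are immediate from the rules.

1. Each $X_i$ is non-decreasing in time.
2. An agent $i$ who updates chooses an action of at least $\tau_i$, and does not become infected in that epoch.
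3. Almost surely, $a_i(\infty)=1$ for $i\in I(\infty)$, and $a_i(\infty)\,P(i,I(\infty))\le\tau_i$ for $i\notin I(\infty)$.

Let $\Lambda$ be the set of agents who lower their action at least once.

**Lemma 2.2.** *For every initial state with $I(0)\neq\emptyset$, we have $\mathbb E|\Lambda|\le n/|I(0)|$.*

We next define the benchmark. For $\theta\in\mathbb R^N$, set
$$K_0(\theta)=I(0),\qquad K_{m+1}(\theta)=I(0)\cup\{i:P(i,K_m(\theta))>\theta_i\},\qquad K(\theta)=\bigcup_mK_m(\theta).$$
Then $K(\theta)$ is the smallest set $A\supseteq I(0)$ with $P(i,A)\le\theta_i$ for all $i\notin A$. In particular, $K(\tau)$ is the final infected set when all actions are frozen at $1$. We write $\tau\pm\varepsilon$ for the vector $(\tau_i\pm\varepsilon)_i$.

Following [9], a non-empty set $H$ is *$\varepsilon$-cohesive* if $P(i,H)\ge\varepsilon$ for all $i\in H$. A sequence of networks indexed by $n$ is *thick* if both of the following hold.

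- The column sums $\sum_ip_{ij}$ are uniformly bounded.
- For each $\beta>0$ there is an $\varepsilon>0$ such that, for all large $n$, every set of at least $\beta n$ agents contains an $\varepsilon$-cohesive set.

**Lemma 2.3.** *Let $c>0$ be fixed. The following sequences are thick.*

1. *Networks with bounded column sums and $p_{ij}\ge c/n$ for all $i\ne j$, including complete graphs.*
2. *Almost surely, Erdős–Rényi graphs $G(n,p)$ with $np/\log n\to\infty$.*
3. *$d$-regular graphs whose least adjacency eigenvalue is $-o(d)$.*
4. *Graphs of maximum degree $d\to\infty$ that can be partitioned into cliques of size at least $cd$, such as tori with long-range edges.*

Both lemmas are proved in Appendix A.

## 3. Main Results

All limits are as $n\to\infty$, and "w.h.p." means with probability tending to $1$. The network, the immunities and the initial state may depend on $n$. They are deterministic unless stated otherwise. We use three assumptions.

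**(A1)** $\delta\log n\to0$. For a graph, this says that the minimum degree is $\gg\log n$.

**(A2)** For some fixed $\alpha>0$, we have $|I(0)|\ge\alpha n$ and, for every $i\notin I(0)$,
$$\sum_{j\in I(0)}p_{ij}a_j(0)\ge\alpha,\qquad \sum_{j\in I(0)}p_{ij}\big(1-a_j(0)\big)\ge\alpha .$$

**(A3)** $\displaystyle\lim_{\varepsilon\downarrow0}\limsup_n\ n^{-1}\big|\{i:\max(\tau_i,a_i(0))<\varepsilon\}\big|=0$.

Assumption (A2) says that every healthy agent has a positive share of infected contacts, who are on average neither fully isolated nor fully active.

### 3.1. Results for arbitrary networks of large degree

Let $\mathcal D_\varepsilon=\{i:\varepsilon\le a_i(\infty)\le1-\varepsilon\}$. These agents stay healthy and restrict their activity forever.

**Theorem 3.1.** *Assume (A1) and (A2). For every $\varepsilon>0$, w.h.p. the set $\mathcal D_\varepsilon$ contains no $\varepsilon$-cohesive set.*

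The proof occupies Appendix C. In Morris's theory, sufficiently cohesive groups stop a contagion. Here even slight cohesion prevents a group from protecting itself by distancing.

The next theorem bounds the epidemic from above. It is proved in Appendix D, together with the remaining results of this section.

**Theorem 3.2.** *Assume (A1), and let the initial actions be i.i.d. with a fixed law of mean $\mu>0$. For every $\varepsilon>0$, w.h.p. $I(\infty)\subseteq K(\tau-\varepsilon)$.*

### 3.2. Results when the network is thick

**Theorem 3.3.** *Assume (A1)–(A3), and let the networks be thick. Then, in probability,*
$$\frac1n\sum_{i}a_i(\infty)\to1, \tag{3.1}$$
*and, for every fixed $\varepsilon>0$ and $m$,*
$$\frac1n\,\big|K_m(\tau+\varepsilon)\setminus I(\infty)\big|\to0. \tag{3.2}$$
*If $n\delta$ is bounded, then (3.2) also holds with $K$ in place of $K_m$.*

The initial actions here may be tailored to the network and to the immunities, subject only to (A2) and (A3).

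### 3.3. Results when the population is sampled at random

Suppose that each agent is initially infected with probability $\rho\in(0,1)$. Suppose that the immunities have a fixed law on $(0,1)$, with $F(z)=\mathbb P(\tau_i<z)$. Suppose that the initial actions have a fixed law of mean $\mu>0$, and that all these choices are independent. Put
$$\varphi(z)=\rho+(1-\rho)F(z),\qquad z_*=\min\{z\in[0,1]:\varphi(z)\le z\}.$$
Since $\varphi$ is non-decreasing and left-continuous, the minimum exists and is the least fixed point of $\varphi$.

**Theorem 3.4.** *Assume (A1), let the networks be thick, and sample the population as above. Suppose that either $z_*=1$, or $\varphi(z)<z$ for values $z>z_*$ arbitrarily close to $z_*$. Then, in probability,*
$$\frac{|I(\infty)|}{n}\to z_*,\qquad \frac{|I(\infty)\,\triangle\,K(\tau)|}{n}\to0,\qquad \frac1n\sum_ia_i(\infty)\to1 .$$

Numerical experiments reported in [6, §5] suggest that the infection reaches everyone when either the immunities or the initial actions are uniformly distributed. Theorem 3.4 decides this when a positive fraction of the agents is infected initially, apart from one boundary case.

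- If the immunities are uniform on $(0,1)$, then $z_*=1$ for every $\rho>0$ and every common initial action $a>0$.
- If all immunities equal $\tau$ and the initial actions are uniform, then $z_*=1$ when $\rho>\tau$, but $z_*=\rho$ when $\rho<\tau$. The case $\rho=\tau$ is not covered.

### 3.4. Results when one agent is infected initially

We now keep the setting of [6] and make only the immunities heterogeneous.

**Theorem 3.5.** *Let $g_{ij}=1$ for $i\ne j$, let $I(0)=\{1\}$, and let all initial actions equal a fixed $a\in(0,1]$. Let the immunities be i.i.d. with $F(z)=\mathbb P(\tau_i<z)$. Suppose that $F(z)>z$ on $(0,z_*)$ for some $z_*\in(0,1]$. Suppose also that either $z_*=1$, or $F(z)<z$ for values $z>z_*$ arbitrarily close to $z_*$. Then the distance from $|I(\infty)|/n$ to $\{0,z_*\}$ tends to $0$ in probability.*

*If in addition $F(z)/z\to\infty$ as $z\downarrow0$, then $|I(\infty)|/n\to z_*$ in probability.*

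Thus the size of a major outbreak does not depend on $a$.

## 4. Examples

### 4.1. The continuum equations give a different final size

Take the complete graph with $\rho=1/2$ and $\tau_i=1/4$. Let each initial action be $0$ or $1$ with equal probability. By Theorem 3.4, all but $o(n)$ agents are infected.

Now apply the same rules to a continuum of agents, each updating at rate $1$. The initial exposure is $1/2$, so the healthy agents with action $1$ are infected at once. The infected then have mass $3/4$ and total action $x(0)=1/2$. The healthy have mass $1/4$ and total action $y(0)=0$. As long as nobody else is infected,
$$x'=\tfrac34-x,\qquad y'=\tfrac1{16}\Big(1+\frac yx\Big)-y .$$
The ratio $u=y/x$ satisfies $u'=(1-11u)/(16x)$, so it increases strictly from $0$ towards $1/11$. The exposure $1/(1+u)$ therefore decreases strictly, and every best response remains safe forever. In the continuum, a quarter of the population is never infected.

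### 4.2. The role of the assumptions

*Theorem 3.3 fails without thickness.* Take a balanced complete bipartite graph, let $I(0)$ be one side, and set $\tau_i=a_i(0)=1/2$. Assumptions (A1)–(A3) hold, and $K_1(\tau+1/4)=N$. Yet every healthy agent has exposure $1$, keeps action $1/2$ and stays healthy.

This protection is fragile. If any fixed share $c\in(0,1/4)$ of each agent's contacts is spread uniformly over the population, the network becomes thick and all but $o(n)$ agents are infected.

*Theorem 3.1 fails for bounded degrees.* Take disjoint triangles with one infected agent in each, and set $\tau_i=a_i(0)=1/4$. If the infected agent is the first in a triangle to update, exposures there never rise afterwards. The other two agents stay healthy, and their actions converge to $1/3$.

*Theorem 3.2 fails when $\mu=0$.* Take the complete graph with $|I(0)|\sim n/4$ and $\tau_i=1/2$, so that $K(\tau-1/8)=I(0)$ for large $n$. With probability tending to $3/16$, the first agent chosen is healthy and the second is infected. The first agent is then infected.

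## 5. Conclusion

Under the hypotheses of Theorem 3.4, best-responding agents end up, apart from $o(n)$ exceptions, where they would have been without any precautions. Each agent is safe at the moment of choice, but has no margin against the next move of an infected contact.

Several questions remain open. We do not know whether Theorem 3.4 needs thickness, since the counterexample in §4.2 has a non-random initial infected set. We have no final-size law for bounded degrees or for $\mu=0$. In Theorem 3.5 we do not determine the probability of a major outbreak when $F(z)/z$ stays bounded, and uniform immunities are not covered. It would also be useful to know how large a safety margin agents must keep for the continuum prediction to become correct.

## Appendix A. Proof of Lemma 2.2 and Lemma 2.3

### A.1. Proof of Lemma 2.2

Fix $i$. Let $E_k$ be the event that, at the start of epoch $k$, agent $i$ is healthy and $a_ir_i>\tau_i$. Agent $i$ lowers their action in epoch $k$ only if $E_k$ occurs and $i$ is chosen. Hence $\mathbb P(i\in\Lambda)\le n^{-1}\sum_k\mathbb P(E_k)$.

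If $E_k$ occurs and a member of $I(0)$ is chosen, then $r_i$ does not decrease, so $i$ becomes infected in epoch $k$. This happens at most once, so $\frac{|I(0)|}{n}\sum_k\mathbb P(E_k)\le1$. Thus $\mathbb P(i\in\Lambda)\le1/|I(0)|$. Summing over $i$ proves the lemma. ∎

### A.2. Proof of Lemma 2.3

In case 1, for large $n$, every set of at least $\beta n$ agents is itself $(c\beta/2)$-cohesive.

In the other cases all degrees are within a constant factor of the maximum degree $d$, so the column sums are bounded. Moreover, there is a $c_\beta>0$ such that, for large $n$, every set $A$ with $|A|\ge\beta n$ spans at least $c_\beta dn$ edges.

- In case 2, both facts follow from Chernoff's bound, a union bound over vertices and over sets, and the Borel–Cantelli lemma.
- In case 3, twice the number of edges in $A$ is at least $d|A|^2/n-o(d)|A|$.
- In case 4 there are at most $n/(cd)$ cliques. By convexity, twice the number of edges in $A$ is at least $cd|A|^2/n-|A|$.

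Now repeatedly delete from $A$ a vertex with fewer than $c_\beta d$ neighbours in the current set. Fewer than $c_\beta dn$ edges are removed in total. A non-empty set therefore remains, and it is $c_\beta$-cohesive. ∎

## Appendix B. Two auxiliary lemmas

For independent $\xi_j\in[0,1]$, Hoeffding's inequality and the bound $\sum_jp_{ij}^2\le\delta$ give
$$\mathbb P\Big(\max_i\Big|\sum_jp_{ij}(\xi_j-\mathbb E\xi_j)\Big|>\gamma\Big)\le2n\,e^{-2\gamma^2/\delta}. \tag{B.1}$$
Under (A1), the right side is summable in $n$ for each fixed $\gamma>0$.

**Lemma B.1.** *Suppose that a healthy agent $j$ updates in a state with $X_j=X$ and $Y_j=Y$, and chooses an action $a<1$. Let $X',Y',r'$ be the values of $X_j,Y_j,r_j$ in a later state, possibly an intermediate one. Suppose that $Y'\le Y+R$ with $R\ge0$. Then:*

1. $\tau_j/r'\le a\big(1+R/(X+Y)\big)$;
2. *if $R<(X'-X)Y$, then $ar'>\tau_j$.*

*Proof.* We have $0<X\le X'\le1$, together with
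$$a=\tau_j\Big(1+\frac YX\Big),\qquad \frac{\tau_j}{r'}\le\tau_j\Big(1+\frac{Y+R}{X'}\Big).$$
Replacing $X'$ by $X$ gives part 1. In part 2 we have $XR\le R<(X'-X)Y$, so $(Y+R)/X'<Y/X$. ∎

The next lemma says that after a bounded time, most healthy agents can raise their actions only slightly, whatever happens later.

**Lemma B.2.** *Assume (A1) and (A2), and let $\eta>0$. There are a time $t_0=t_0(\alpha,\eta)$, an $\mathcal F_{t_0}$-measurable set $V\subseteq N$ and an event $\mathcal G\in\mathcal F_{t_0}$ with $\mathbb P(\mathcal G)\to1$, such that on $\mathcal G$:*

1. *$P(i,N\setminus V)\le\eta$ for all $i$;*
2. *$a_j(t)\le a_j(s)+\eta$ whenever $j\in V$, $t_0\le s\le t$, and $j$ is healthy at time $t$.*

*Proof.* If $j$ is healthy at time $s$, put
$$e_j(s)=\sup\{a_j(t)-a_j(s):t\ge s,\ j\notin I(t)\}.$$
Otherwise put $e_j(s)=0$. Define
$$E(s)=\sup_{t\ge s}\ \max_{i\notin I(0)}\ \frac{\sum_jp_{ij}e_j(t)}{X_i(t)+Y_i(t)} .$$
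By (A2), $X_i(t)\ge\alpha$ for all $i\notin I(0)$ and all $t$. In particular $E(0)\le1/\alpha$.

**Claim.** If $j$ rings in $(s,t]$ and is healthy at time $t$, then $e_j(t)\le a_j(t)E(s)$.

*Proof of the claim.* We may assume $a_j(t)<1$. Let $\sigma$ be the last ring of $j$ in $(s,t]$. Choose $\sigma'\in(s,\sigma)$ such that no clock rings in $[\sigma',\sigma)$. At all later times, $Y_j\le Y_j(\sigma')+\sum_lp_{jl}e_l(\sigma')$. By Lemma B.1(1), every later action chosen by $j$ while healthy is at most $a_j(t)(1+E(s))$. □

Choose $\ell>0$ and an integer $m$ such that
$$\frac{(1-\alpha)^m}{\alpha}+\frac{2e^{-\ell}}{\alpha^2}\le\eta .$$
Let $V_k$ be the set of agents who ring in $(k\ell,(k+1)\ell]$. Let $\mathcal G$ be the event that $P(i,N\setminus V_k)\le2e^{-\ell}$ for all $i$ and all $0\le k\le m$. By (B.1), $\mathbb P(\mathcal G)\to1$.

On $\mathcal G$, for $t\ge(k+1)\ell$, the claim gives
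$$\sum_jp_{ij}e_j(t)\le Y_i(t)E(k\ell)+2e^{-\ell}.$$
For $i\notin I(0)$ we have $Y_i/(X_i+Y_i)=1-r_i\le1-\alpha$. Therefore
$$E((k+1)\ell)\le(1-\alpha)E(k\ell)+2e^{-\ell}/\alpha .$$
Iterating gives $E(m\ell)\le\eta$. Take $t_0=(m+1)\ell$ and $V=V_m$. Part 1 holds by the definition of $\mathcal G$, and part 2 follows from the claim. ∎

## Appendix C. Proof of Theorem 3.1

Decreasing $\varepsilon$ strengthens the statement, so assume $\varepsilon\le\alpha$. Set
$$L=512/\varepsilon,\qquad \eta=2^{-14}\varepsilon^4,\qquad\text{so that}\qquad 4\eta L=\varepsilon^3/8 .$$
Take $t_0$, $V$ and $\mathcal G$ from Lemma B.2, and put
$$\omega=\min\Big\{\frac1L,\ \frac\alpha4e^{-t_0-1}\Big\},\qquad \gamma=\frac\omega3,\qquad k_*=\lceil1/\omega\rceil,\qquad T=t_0+k_*+1 .$$
None of these constants depends on $n$.

A *source* is an infected agent whose action is at most $1-\varepsilon/2$. A source ceases to be one at its next ring, and each agent becomes a source at most once. Define
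$$U_i(t)=P\big(i,\{\text{sources at time }t\}\big),\qquad G_i(s,t)=P\big(i,\{\text{agents who become sources in }(s,t]\}\big).$$
Then $G_i(0,\infty)\le1$. By (A2), $U_i(0)\ge\alpha-\varepsilon/2\ge\alpha/2$ for $i\notin I(0)$.

Call $j$ *primed* at time $\sigma>t_0$ if $\mathcal G$ occurs, $j\in V$, and just before $\sigma$ agent $j$ is healthy with $a_j\le1-\varepsilon$ and $Y_j\ge\varepsilon^2/4$.

Steps 1 and 2 bound from below the rate at which primed agents become sources. Step 3 accounts for the loss of sources. Step 4 shows that a cohesive subset of $\mathcal D_\varepsilon$ would generate too many sources.

**Step 1: a single update.** Suppose that $j$ is primed and rings at time $\sigma$. By Lemma B.2, the new action of $j$ is at most $1-\varepsilon+\eta\le1-\varepsilon/2$.

Put $z_l=\eta$ for $l\in V$ and $z_l=1$ otherwise. For $h>0$ let
$$R(h)=\sum_{l\notin I(\sigma-)}p_{jl}\,z_l\cdot\#\{\text{rings of }l\text{ in }(\sigma,\sigma+h]\}.$$
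By Lemma B.2, $Y_j\le Y_j(\sigma-)+R(h)$ in every state from time $\sigma$ to time $\sigma+h$, intermediate states included.

Call the ring at $\sigma$ *fatal* if all three of the following hold.

- (a) Agent $j$ does not ring in $(\sigma,\sigma+L\delta]$.
- (b) $R(h)\le4\eta h$ for all $h\in(0,L\delta]$.
- (c) Some agent $k$ who is a source just before $\sigma$ rings in $(\sigma,\sigma+Lp_{jk})$.

After a fatal ring, $j$ becomes a source by time $\sigma+L\delta$. To see this, let $\sigma+h$ be the ring in (c), and suppose that $j$ is still healthy just before it. In the intermediate state of that epoch, $X_j$ exceeds $X_j(\sigma-)$ by at least $p_{jk}\varepsilon/2$. Also
$$R(h)<4\eta Lp_{jk}=\frac{p_{jk}\varepsilon}{2}\cdot\frac{\varepsilon^2}{4}.$$
By (a) and Lemma B.1(2), $j$ is infected in that epoch. Whether $j$ is infected then or earlier, (a) ensures that their action at infection is at most $1-\varepsilon/2$. In particular, each agent has at most one fatal ring.

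Given the history up to $\sigma$, the events (a), (b) and (c) depend on disjoint sets of clocks, because $p_{jj}=0$. They are therefore independent.

- Event (a) has probability $e^{-L\delta}\ge1/2$ for large $n$.
- The process $R$ is compound Poisson, and $\mathbb ER(h)\le2\eta h$ by Lemma B.2(1). Thus $R(h)/h$ is a non-negative reverse martingale with mean at most $2\eta$. By Doob's inequality, (b) has probability at least $1/2$.
- Event (c) has probability $1-e^{-LU_j(\sigma-)}\ge\frac12\min\{1,LU_j(\sigma-)\}$.

Hence the ring is fatal with conditional probability at least
$$\tfrac18\min\{1,LU_j(\sigma-)\}. \tag{C.1}$$

**Step 2: creation of sources.** Define the predictable process
$$\psi_i(\sigma)=\sum_jp_{ij}\,\mathbf 1\{j\text{ is primed at }\sigma\}\,\min\{1,LU_j(\sigma-)\}.$$
We show that w.h.p., for all $i$ and all $s\in\{t_0,t_0+1,\dots,t_0+k_*-1\}$,
$$G_i(s,s+1)\ge\frac1{16}\inf_{s<\sigma\le s+1}\psi_i(\sigma)-\gamma. \tag{C.2}$$

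For large $n$, divide $(s,s+1]$ into blocks of equal length $b\in[2L\delta,4L\delta]$. For a block $(u,u+b]$, put
$$Z=\sum_jp_{ij}\,\#\{\text{fatal rings of }j\text{ in }(u,u+b/2]\},\qquad A=\frac18\int_u^{u+b/2}\psi_i(\sigma)\,d\sigma .$$
Both are $\mathcal F_{u+b}$-measurable. By Step 1, $G_i(s,s+1)$ is at least the sum of the variables $Z$ over the blocks. The sum of the variables $A$ is at least $\frac1{16}\inf\psi_i$.

By (C.1) and the compensation formula for Poisson processes, $\mathbb E[A-Z\mid\mathcal F_u]\le0$. Bounding $Z$ by the weighted count of all rings in the half-block gives
$$\mathbb E[Z^2\mid\mathcal F_u]\le b^2/4+\delta b/2\le b^2.$$
Since $0\le A\le b$, it follows that $\mathbb E[(A-Z)^2\mid\mathcal F_u]\le2b^2$.

Take $\lambda=\gamma/(4b)$, so that $\lambda(A-Z)\le1$. The inequality $e^x\le1+x+x^2$ for $x\le1$ yields
$$\mathbb E\big[e^{\lambda(A-Z)}\mid\mathcal F_u\big]\le e^{2\lambda^2b^2}.$$
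There are $1/b$ blocks, so Markov's inequality gives
$$\mathbb P\Big(\sum_{\text{blocks}}(A-Z)>\gamma\Big)\le e^{-\lambda\gamma+2\lambda^2b}=e^{-\gamma^2/(8b)} .$$
By (A1) this is $o(1/n)$. A union bound over $i$ and $s$ proves (C.2).

**Step 3: loss of sources.** Let $Q_i(t)$ be the $P(i,\cdot)$-weight of the agents who have ceased to be sources by time $t$. Then $M_i(t)=Q_i(t)-\int_0^tU_i(\sigma)\,d\sigma$ is a martingale.

For $|\lambda|\delta\le1$ we have $e^{\lambda p_{ij}}-1\le\lambda p_{ij}+\lambda^2\delta p_{ij}$. Hence $\exp(\lambda M_i(t)-\lambda^2\delta t)$ is a supermartingale. Taking $\lambda=\pm\gamma/(4\delta T)$ gives
$$\mathbb P\Big(\sup_{t\le T}|M_i(t)|>\gamma/2\Big)\le2e^{-\gamma^2/(16\delta T)}=o(1/n).$$
So w.h.p. $|M_i(t)-M_i(s)|\le\gamma$ for all $i$ and all $s\le t\le T$.

On this event, fix $s$ and put $\widetilde U(t)=U_i(t)+M_i(t)-M_i(s)$. Then $|\widetilde U-U_i|\le\gamma$, and
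$$d\widetilde U=dG_i-U_i\,dt\ \ge\ dG_i-\widetilde U\,dt-\gamma\,dt .$$
Multiplying by $e^t$ and integrating, we obtain
$$U_i(t)\ge e^{-(t-s)}\big(U_i(s)+G_i(s,t)\big)-2\gamma\qquad(0\le s\le t\le T). \tag{C.3}$$

**Step 4: the chain reaction.** By Lemma 2.2, $\mathbb E|\Lambda|\le1/\alpha$, so w.h.p. $\delta|\Lambda|\le\varepsilon/4$. Work on the event that this bound, $\mathcal G$, (C.2) and (C.3) all hold. The rest of the argument is deterministic.

Suppose that $H_0\subseteq\mathcal D_\varepsilon$ is $\varepsilon$-cohesive, and let $H=(H_0\cap V)\setminus\Lambda$. For $i\in H_0$,
$$P(i,H)\ge\varepsilon-\eta-\delta|\Lambda|\ge\varepsilon/2 .$$
In particular $H$ is non-empty.

Each $j\in H$ is never infected and never lowers their action, so $a_j(t)\le1-\varepsilon$ for all $t$. By Lemma B.2, $a_j(t)\ge a_j(\infty)-\eta\ge\varepsilon/2$ for $t\ge t_0$. Hence $Y_i(t)\ge\varepsilon^2/4$ for $i\in H$ and $t\ge t_0$. Every member of $H$ is therefore primed at all times after $t_0$.

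We prove by induction that, for $s=t_0,t_0+1,\dots,t_0+k_*-1$,
$$U_i(t)\ge\omega\qquad\text{for all } i\in H\text{ and } t\in[s,s+1]. \tag{C.4}$$
For $s=t_0$, applying (C.3) from time $0$ gives $U_i(t)\ge\frac\alpha2e^{-t_0-1}-2\gamma\ge\omega$.

Suppose that (C.4) holds for $s$. Since $L\omega\le1$, we have $\psi_i\ge(\varepsilon/2)L\omega=256\,\omega$ on $(s,s+1]$ for every $i\in H$. Then (C.2) gives
$$G_i(s,s+1)\ge16\omega-\gamma\ge15\omega. \tag{C.5}$$
For $t\in[s+1,s+2]$, (C.3) now yields $U_i(t)\ge15e^{-2}\omega-2\omega/3\ge\omega$. This completes the induction.

Thus (C.5) holds for all $k_*$ values of $s$. Any $i\in H$ then has $G_i(0,\infty)\ge15\omega k_*>1$, a contradiction. ∎

## Appendix D. Proof of Theorems 3.2–3.5

### D.1. Proof of Theorem 3.2

Assume $\varepsilon\le1$, and put $A=K(\tau-\varepsilon)$ and $\gamma=\varepsilon\mu/3$. Let $\bar a_j(t)$ equal $a_j(0)$ before the first ring of $j$, and $1$ from that ring on. Then $a_j(t)\le\bar a_j(t)$. The processes $\bar a_j$ are independent and non-decreasing, with mean $m(t)=1-(1-\mu)e^{-t}\ge\mu$.

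Choose a finite grid in $[0,\infty]$ on which consecutive values of $m$ differ by at most $\gamma/2$. Apply (B.1) at the grid points with error $\gamma/2$, and use monotonicity between them. We find that w.h.p., for all $i$ and $t$,
$$\sum_{j\in A}p_{ij}\bar a_j(t)\le m(t)P(i,A)+\gamma,\qquad \sum_{j\in N}p_{ij}\bar a_j(t)\ge m(t)-\gamma .$$

Call a state, possibly intermediate, *good* if $I\subseteq A$ and $a_j=\bar a_j$ for all $j\notin A$. In a good state, every $i\notin A$ satisfies
$$r_i\le\frac{\sum_{j\in A}p_{ij}\bar a_j}{\sum_{j\in N}p_{ij}\bar a_j}\le P(i,A)+\frac{2\gamma}{\mu-\gamma}\le P(i,A)+\varepsilon\le\tau_i .$$
So an agent outside $A$ who updates in a good state chooses action $1$, and the intermediate state is good whoever updates. By the same bound, nobody outside $A$ is then infected. The initial state is good, so all states are good. ∎

### D.2. Proof of Theorem 3.3

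**Step 1.** Fix $\beta>0$. By thickness and Theorem 3.1, for every sufficiently small $\varepsilon$ we have $|\mathcal D_\varepsilon|<\beta n$ w.h.p. An agent $i\notin\Lambda$ has $a_i(\infty)\ge\max(\tau_i,a_i(0))$. Hence w.h.p.
$$\sum_i\big(1-a_i(\infty)\big)\le\varepsilon n+\beta n+|\Lambda|+\big|\{i:\max(\tau_i,a_i(0))<\varepsilon\}\big| .$$
Now (3.1) follows from Lemma 2.2 and (A3).

**Step 2.** We deduce (3.2) from (3.1). Let $C$ bound the column sums, and put
$$E=\{i:a_i(\infty)<1-\varepsilon/2\},\qquad B_m=K_m(\tau+\varepsilon)\setminus I(\infty).$$
By (3.1), $|E|/n\to0$ in probability.

Let $i\in B_{m+1}\setminus E$. Then $P(i,K_m(\tau+\varepsilon))>\tau_i+\varepsilon$, while Observation 2.1(3) gives $P(i,I(\infty))\le\tau_i+\varepsilon/2$. So $P(i,B_m)>\varepsilon/2$, and therefore
$$|B_{m+1}|\le|E|+\frac2\varepsilon\sum_iP(i,B_m)\le|E|+\frac{2C}{\varepsilon}|B_m| .$$
Since $B_0=\emptyset$, (3.2) follows by induction.

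**Step 3.** Suppose that $n\delta\le C'$, and let $m=\lceil C'/\varepsilon\rceil$. Some round $l\le m$ of the cascade with thresholds $\tau+\varepsilon$ adds at most $\varepsilon n/C'$ agents. Every $i\notin K_l(\tau+\varepsilon)$ then has $P(i,K_l(\tau+\varepsilon))\le\tau_i+2\varepsilon$. Thus $K(\tau+2\varepsilon)\subseteq K_m(\tau+\varepsilon)$. As $\varepsilon$ is arbitrary, the last assertion follows. ∎

### D.3. Proof of Theorem 3.4

**Step 1.** Suppose that $\mu<1$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely (A3) holds, and (A2) holds for all large $n$ with $\alpha=\frac\rho2\min(\mu,1-\mu)$. Conditioning on the population, Theorem 3.3 gives (3.1) and (3.2).

If $\mu=1$, every agent outside $\Lambda$ keeps action $1$. Lemma 2.2 then gives (3.1), and Step 2 of §D.2 gives (3.2).

**Step 2.** Put $J(x)=I(0)\cup\{i:\tau_i<x\}$. For each fixed $x$, almost surely
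$$|J(x)|/n\to\varphi(x),\qquad \max_i|P(i,J(x))-\varphi(x)|\to0.$$
Take $0\le z<z_*$. Take $z'>z_*$ with $\varphi(z')<z'$, or $z'=1$ if $z_*=1$. We claim that for small $\varepsilon$, some fixed $m$ and all large $n$,
$$J(z)\subseteq K_m(\tau+\varepsilon)\subseteq K(\tau)\subseteq K(\tau-\varepsilon)\subseteq J(z'). \tag{D.1}$$

The middle inclusions follow from the definition of $K$. The last one is trivial if $z'=1$. Otherwise it holds because $P(i,J(z'))\le z'-\varepsilon\le\tau_i-\varepsilon$ for $i\notin J(z')$.

For the first inclusion, note that $\varphi(x)-x$ is positive and lower semicontinuous on $[0,z]$. We may therefore assume that it is at least $3\varepsilon$ there. We have $J(0)=K_0(\tau+\varepsilon)$. Suppose that $k\varepsilon\le z$ and $J(k\varepsilon)\subseteq K_k(\tau+\varepsilon)$. Then for every $i$,
$$P(i,K_k(\tau+\varepsilon))\ge\varphi(k\varepsilon)-\varepsilon\ge(k+2)\varepsilon .$$
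Hence $J((k+1)\varepsilon)\subseteq K_{k+1}(\tau+\varepsilon)$. This proves (D.1) with $m=\lfloor z/\varepsilon\rfloor+1$.

By (3.2) and Theorem 3.2, w.h.p. $I(\infty)$ contains all but $o(n)$ members of $J(z)$ and is contained in $J(z')$. Moreover $z<\varphi(z)\le\varphi(z')\le z'$. Letting $z$ and $z'$ tend to $z_*$ proves the theorem. ∎

### D.4. Proof of Theorem 3.5

Put $\zeta=|I(\infty)|/n$. The argument for the last inclusion in (D.1) applies with $F$ in place of $\varphi$. With Theorem 3.2, it gives $\zeta\le z_*+\beta$ w.h.p. for each $\beta>0$.

**Step 1.** We show that for all $\varepsilon,\beta\in(0,1)$, w.h.p.
$$\zeta<\beta\qquad\text{or}\qquad\big|\{i:a_i(\infty)<1-\varepsilon\}\big|\le4\varepsilon n. \tag{D.2}$$

We always have $a_j(t)\ge\min(a,\tau_j)$. So w.h.p. $X_i+Y_i\ge w:=\frac12\mathbb E\min(a,\tau_1)$ for all $i$ and at all times. Decreasing $\beta$ strengthens (D.2), so assume $F(2\beta/w)<\varepsilon$.

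Let $T$ be the first time at which $|I(T)|\ge\beta n$, and let $t_1=\log(1/\varepsilon)$. If $T=\infty$, then (D.2) holds. Every update up to time $T$ is made at exposure at most $2\beta/w$. Hence every agent with $\tau_j\ge2\beta/w$ who has updated by time $T$ has action $1$ at time $T$.

*Case 1: $T<\infty$, and either $T>t_1$ or $a=1$.* An agent with $a_j(T)<1$ either has $\tau_j<2\beta/w$ or has not rung by time $t_1$. W.h.p. there are at most $3\varepsilon n$ such agents. By Lemma 2.2 and the strong Markov property, the expected number of agents who lower their action after $T$ is at most $1/\beta$. This gives (D.2).

*Case 2: $T\le t_1$ and $a<1$.* Choose $\theta\in(0,a]$ with $F(\theta)<\beta/4$. W.h.p. at least $\beta n/2$ members of $I(T)$ have action at least $\theta$. So $X_i\ge x:=\beta\theta/2$ for all healthy $i$ from time $T$ on.

Put $c=\frac12F(ax)e^{-t_1-1}>0$. W.h.p. at least $cn$ agents have $\tau_j<ax$ and do not ring by time $t_1+1$. W.h.p. some clock rings in $(t_1,t_1+1]$, and after that epoch all these agents are infected and have action $a$. The state at time $t_1+1$ therefore satisfies (A2) with $\alpha=\min\{\beta,x,c(1-a)\}$.

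The immunities almost surely satisfy (A3), whatever the actions are. Theorem 3.3 holds for every sequence of initial states satisfying (A2), so its convergence is uniform over such states. The Markov property at time $t_1+1$ now gives (D.2).

**Step 2.** Fix $\beta\in(0,z_*/2)$. By lower semicontinuity, $F(z)-z$ has a positive minimum $c_0$ on $[\beta/2,z_*-\beta]$. Take $\varepsilon<c_0/6$.

By Observation 2.1(3), an agent with $\tau_j<(1-\varepsilon)\zeta$ is infected or has $a_j(\infty)<1-\varepsilon$. By (D.2) and the Glivenko–Cantelli theorem, w.h.p. either $\zeta<\beta$ or
$$F((1-\varepsilon)\zeta)\le\zeta+5\varepsilon .$$
If $\zeta\in[\beta,z_*-\beta]$, then instead $F((1-\varepsilon)\zeta)\ge\zeta-\varepsilon+c_0>\zeta+5\varepsilon$. So w.h.p. $\zeta\notin[\beta,z_*-\beta]$. This proves the first assertion.

**Step 3.** Suppose that $F(z)/z\to\infty$ as $z\downarrow0$. Given $M\ge8$, choose $\beta\in(0,1)$ such that $F(a^2z)\ge Mz$ for $0<z\le\beta$. Let $B$ be the set of agents other than $1$ who are not chosen in epochs $0,\dots,\lfloor\log_2n\rfloor$. This set is independent of the immunities, and $|B|\ge n/2$ for large $n$.

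Suppose that $2^m\le\beta n$, and that at least $2^m$ members of $B\cup\{1\}$ are infected at the start of epoch $m$. Every healthy agent has exposure at least $a2^m/n$ in that epoch. So every $j\in B$ with $\tau_j<a^22^m/n$ is infected by its end.

Given $B$, the number of such $j$ is binomial with mean at least $M2^{m-1}$. By Chebyshev's inequality, it is less than $2^{m+1}$ with probability at most $8/(M2^m)$. A union bound over $m$ and induction give
$$\mathbb P(\zeta>\beta)\ge1-16/M .$$
Since $M$ is arbitrary, the first assertion now yields $\zeta\to z_*$ in probability. ∎
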